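# THE CHOICE OF BASIS AND THE RESIDUAL GAP IN INEXACT KRYLOV SUBSPACE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the matrix-vector products in a Krylov subspace method are inexact, the gap between the computed and the true residual depends on the basis to which the products are applied. For the usual relaxation strategy with parameter $\varepsilon$, the standard bound on this gap after $k$ steps is $k\varepsilon$ times the condition number. We investigate how far the factor $k$ can be reduced. We consider, in exact arithmetic and to first order in the errors, all methods that use one product per Krylov dimension and select each basis vector and tolerance from the earlier products. They are compared at an equal total number of requested bits. Suppose that the nonzero residual norms stay above $2^{-L}$, with $L\le k$. For general matrices the best worst-case factor is of order $\sqrt{kL}$, and the Arnoldi basis attains it. For Hermitian matrices with a known bound on the norm of the inverse, it is of order $L$. This order is attained by a new branched recurrence, and by neither the two-term nor the three-term form of Conjugate Gradients. For positive definite matrices the order lies between $\sqrt{L/k}$ and $L\sqrt{L/k}$. For the branched recurrence we also bound the true residual without a first order approximation, assuming full orthogonalization and a cap on the tolerances.

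## 1. Introduction

In a number of applications the product of a matrix $\mathbf A$ with a vector can only be approximated, at a cost that grows with the requested precision. Bouras and Frayssé [2] found that GMRES tolerates less accurate products as the residual decreases. Explanations were given by Simoncini and Szyld [14] and by van den Eshof and Sleijpen [4]. If $\rho_j$ is the minimal residual norm after $j$ steps and the next product has relative precision $\varepsilon/\rho_j$, then the *residual gap* of GMRES after $k$ steps is at most

$$k\,\varepsilon\,\|\mathbf A\|\,\|\underline H_k^\dagger\|, \tag{1.1}$$

where $\underline H_k$ is the computed Hessenberg matrix [4, (7.9)]. Later analyses [8, 9] divide an error budget over the steps with weights that sum to one, so the factor $k$ reappears in their tolerances.

A main conclusion of [4] is that the gap is governed by the construction of the Krylov subspace rather than by the extraction of the iterate; see also the general discussion in [5]. For Hermitian matrices two constructions are compared in [4]. The two-term Conjugate Gradient method (CG) multiplies search directions and is sensitive to near breakdowns. The three-term variants multiply Lanczos vectors and are preferred there for indefinite systems with irregular convergence. The choice of basis has also been studied in connection with rounding errors [11].

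In this paper we ask what the best construction is. The difficulty is that each basis vector has to be chosen before its product is known. We show that the answer depends on the class of matrices. If the nonzero residual norms stay above $2^{-L}$, then the factor $k$ in (1.1) can be replaced as follows, up to absolute constants.

| Matrices | Orthonormal basis | CG directions | Best basis |
|---|---|---|---|
| general | $\sqrt{kL}$ | not applicable | $\sqrt{kL}$ |
| Hermitian | $\sqrt{kL}$ | unbounded | $L$ |
| positive definite | $\sqrt{kL}$ | at least $L$ | between $\sqrt{L/k}$ and $L\sqrt{L/k}$ |

The entries are worst-case, first order statements at an equal total number of requested bits, in the sense of Section 2. The Hermitian construction uses an upper bound on $\|\mathbf A^{-1}\|$, and it asks on average for less than one bit per product more than the strategy $\varepsilon/\rho_j$. If that strategy is kept unchanged, our factor is $L\log k$, and no basis achieves an order below $\sqrt{\log k}$. We are not aware of earlier lower bounds on the gap that hold for every basis.

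As in [4], one product is used per Krylov dimension. Nested iterations [6] and residual replacement [15] control the gap by means of additional products, and our lower bounds do not apply to them.

The paper is organized as follows. Section 2 describes the class of methods, and Section 3 treats general matrices. The branched recurrence for Hermitian matrices is constructed in Section 4, and the corresponding lower bounds follow in Section 5. Section 6 deals with positive definite matrices. In Section 7 we analyze the branched recurrence with errors of finite size, including the convergence of its computed residuals.

## 2. Inexact Krylov subspace methods with a general basis

We consider a nonsingular system $\mathbf A\mathbf x=\mathbf b$ with $\|\mathbf b\|=1$. Norms are Euclidean unless marked otherwise. Components are numbered from zero, $e_0,e_1,\dots$ are the standard basis vectors, and short vectors are padded with zeros. For a vector $y$ we write $y_{\ge j}=(y_j,y_{j+1},\dots)$. The matrix is available through

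$$\mathcal M_\eta(\mathbf y)=\mathbf A\mathbf y+\mathbf g,\qquad \|\mathbf g\|\le\eta\|\mathbf A\|\|\mathbf y\|.$$

All other operations are exact.

At the start of step $j=0,1,\dots$ we have a matrix $\mathbf V_{j+1}$ with orthonormal columns $\mathbf v_0=\mathbf b,\dots,\mathbf v_j$, and a $(j+1)\times j$ Hessenberg matrix $\underline H_j$. A *scheme* is any rule that, given $\underline H_j$, selects a tolerance $\eta_j>0$ and a vector $c_j\in\mathbb C^{j+1}$ with nonzero last component. We then compute

$$\mathcal M_{\eta_j}(\mathbf c_j)=\mathbf A\mathbf c_j+\mathbf g_j,\qquad \mathbf c_j\equiv\mathbf V_{j+1}c_j .$$

Since $\mathbf v_j$ is a combination of $\mathbf c_0,\dots,\mathbf c_j$, the same combination of the computed products approximates $\mathbf A\mathbf v_j$. Orthonormalizing it against $\mathbf V_{j+1}$ gives $\mathbf v_{j+1}$. With $C_k$ the upper triangular matrix with columns $c_0,\dots,c_{k-1}$, we obtain

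$$\mathbf A\mathbf V_k+\mathbf F_k=\mathbf V_{k+1}\underline H_k,\qquad \mathbf F_k=\mathbf G_kC_k^{-1}. \tag{2.1}$$

Here $\mathbf F_k$ and $\mathbf G_k$ have columns $\mathbf f_j$ and $\mathbf g_j$. The subdiagonal of $\underline H_k$ is nonnegative, and the process ends if an entry of it is zero. The choice $c_j=e_j$ gives the inexact Arnoldi method.

### 2.1. The residual gap

An iterate $\mathbf V_ky$ has the computed residual $\mathbf V_{k+1}(e_0-\underline H_ky)$. By (2.1), the true residual differs from it by $\mathbf F_ky$, and

$$\|\mathbf F_ky\|\le\|\mathbf A\|\,\Lambda(y),\qquad \Lambda(y)\equiv\sum_{j<k}\eta_j\|c_j\|\,|z_j|,\qquad z\equiv C_k^{-1}y. \tag{2.2}$$

The *exact run* is the one in which all $\mathbf g_j$ vanish. It ends after some number $m$ of steps, with $\mathbf x=\mathbf V_my=\sum_{j<m}z_j\mathbf c_j$. We write $\Lambda$ for the value of $\Lambda(y)$ in this run. This is our first order measure of the gap. For Arnoldi vectors and for CG directions, $\|\mathbf A\|\Lambda$ is the bound (7.5), respectively (6.7), of [4], evaluated with the unperturbed coefficients.

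This bound is attained for a neighboring matrix. Let $\widetilde{\mathbf A}=\mathrm{diag}(\mathbf A,\|\mathbf A\|)$, which has one more row and column than $\mathbf A$.

**PROPOSITION 2.1.** *There is a matrix $\mathbf A'$, Hermitian if $\mathbf A$ is, with*

$$\|\mathbf A'-\widetilde{\mathbf A}\|\le\|\mathbf A\|\,\|C_m^{-1}\|\Big(\sum_{j<m}\eta_j^2\|c_j\|^2\Big)^{1/2},$$

*such that the exact run for $\mathbf A$ is an admissible inexact run for $\mathbf A'$, and $\|\mathbf b-\mathbf A'\mathbf x\|=\|\mathbf A\|\Lambda$.*

*Proof.* Choose $\phi\in\mathbb C^m$ with $|\phi_j|=\eta_j\|c_j\|$ and $\phi^*z=\Lambda$. Let $\mathbf w=\mathbf V_mC_m^{-*}\phi$, let $\mathbf u$ be the added coordinate vector, and put

$$\mathbf A'=\widetilde{\mathbf A}-\|\mathbf A\|(\mathbf u\mathbf w^*+\mathbf w\mathbf u^*).$$

Then $\|\mathbf A'-\widetilde{\mathbf A}\|=\|\mathbf A\|\|\mathbf w\|$ and $\|\mathbf A'\|\ge\mathbf u^*\mathbf A'\mathbf u=\|\mathbf A\|$. Therefore the error $\mathbf A\mathbf c_j-\mathbf A'\mathbf c_j=\|\mathbf A\|\bar\phi_j\mathbf u$ is admissible. Finally, $\mathbf b-\mathbf A'\mathbf x=\|\mathbf A\|(\phi^*z)\mathbf u$. ∎

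If the tolerances are scaled to zero with the basis fixed, then $\mathbf A'\to\widetilde{\mathbf A}$. The proposition involves only the exact run. It therefore applies to every implementation that multiplies the vectors $\mathbf c_j$ and returns $\mathbf x$ when the products are exact, including those with short recurrences.

### 2.2. Comparing schemes

Let $y^{(j)}$ minimize $\|e_0-\underline H_jy\|$, and let $\rho_j$ be the minimum. In the exact run the $\rho_j$ are the GMRES residual norms, whatever the scheme.

For integers $1\le L\le k$ and $\nu>0$, let $\mathcal P(k,L,\nu)$ be the class of systems with

$$m\le k,\qquad \rho_{m-1}>2^{-L},\qquad \|\mathbf A^{-1}\|\le\nu .$$

A scheme may depend on $k$, $L$ and $\nu$. Scaling $\mathbf A$ scales $\Lambda$ and $\nu$ by the same factor, so each lower bound needs to be proved for one value of $\nu$ only.

The number of bits requested in the exact run is

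$$\sum_{j<m}\log_2\frac1{\eta_j}=m\log_2\frac1{\bar\varepsilon}+\sum_{j<m}\log_2\rho_j,\qquad \bar\varepsilon\equiv\Big(\prod_{j<m}\eta_j\rho_j\Big)^{1/m}.$$

Thus schemes with the same $\bar\varepsilon$ request the same number of bits, and the strategy $\eta_j=\varepsilon/\rho_j$ has $\bar\varepsilon=\varepsilon$. We will often use that $\sum_{j<m}\eta_j\rho_j\ge m\bar\varepsilon$. The table in the introduction describes $\Lambda/(\bar\varepsilon\nu)$.

A *phase* is a nonempty set of the form $\{j:2^{-q-1}<\rho_j\le2^{-q}\}$, with $q$ an integer. Systems in $\mathcal P(k,L,\nu)$ have at most $L$ phases. In a phase with first index $s$ we have $\rho_j>\rho_s/2$.

Finally, suppose that $\sigma_{\min}(\underline H_k)\ge1/\nu$. The identity $y^{(k)}-y^{(j)}=\underline H_k^\dagger(e_0-\underline H_jy^{(j)})$, which also underlies [4, Lemma 3.1], gives

$$\|y^{(k)}_{\ge j}\|\le\nu\rho_j. \tag{2.3}$$

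## 3. General matrices

Our lower bounds use systems in which each product reveals one new random sign.

**LEMMA 3.1.** *Let a system depend on independent uniform signs $\sigma_0,\dots,\sigma_{k-1}$, with $m\le k$ and*

$$\mathbf x=\sum_{j<m}\sigma_j\mathbf s_j,\qquad \mathbf s_j\in\mathrm{span}(\mathbf v_0,\dots,\mathbf v_j).$$

*Suppose that $\sigma_0,\dots,\sigma_{j-1}$ determine whether $m>j$ and, if so, determine $\mathbf V_{j+1}$, $\underline H_j$ and $\mathbf s_j$. Read quantities with index $j\ge m$ as zero. For a given scheme, let $z^{(i)}$ be the coordinate vector of $\sum_{j\le i}\sigma_j\mathbf s_j$ in the basis $\mathbf c_0,\mathbf c_1,\dots$. Then*

$$\mathbb E\big(Y|z_j|\big)\ge\mathbb E\big(Y|z_j^{(i)}|\big) \tag{3.1}$$

*for every $Y\ge0$ that is determined by $\sigma_0,\dots,\sigma_i$. In particular,*

$$\mathbb E\,\Lambda\ge\mathbb E\sum_{j<m}\eta_j|\mathbf v_j^*\mathbf s_j|. \tag{3.2}$$

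*Proof.* The vectors $\mathbf c_0,\dots,\mathbf c_l$, and hence the coordinates of $\mathbf s_l$, are determined by $\sigma_0,\dots,\sigma_{l-1}$. Therefore $\mathbb E(z\mid\sigma_0,\dots,\sigma_i)=z^{(i)}$, and (3.1) is Jensen's inequality. For (3.2), take $i=j$ and $Y=\eta_j\|c_j\|$, and note that

$$|z_j^{(j)}|=\frac{|\mathbf v_j^*\mathbf s_j|}{|\mathbf v_j^*\mathbf c_j|}\ge\frac{|\mathbf v_j^*\mathbf s_j|}{\|c_j\|}. \qquad ∎$$

**THEOREM 3.2.** *The Arnoldi basis with $\eta_j=\varepsilon/\rho_j$ satisfies $\Lambda\le2\varepsilon\nu\sqrt{kL}$ on $\mathcal P(k,L,\nu)$. Conversely, for every scheme there is a system in this class, with $m=k$ and $\nu\mathbf A$ real orthogonal, for which*

$$\Lambda\ge\tfrac12\sqrt3\;\bar\varepsilon\nu\sqrt{kL}.$$

*Proof.* By (2.3) and the Cauchy–Schwarz inequality, a phase with $N$ indices and first index $s$ contributes at most $(2\varepsilon/\rho_s)\sqrt N\nu\rho_s$. Summing over the phases, again with Cauchy–Schwarz, gives the upper bound.

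For the lower bound let $\nu=1$. We use orthogonal matrices with a prescribed convergence curve, as in [10]. Put

$$\rho_j=2^{-Lj/k}\quad(j<k),\qquad\rho_k=0, \tag{3.3}$$

and $\theta_j=\rho_{j+1}/\rho_j$. By concavity of $u\mapsto1-4^{-u}$ on $[0,1]$,

$$1-\theta_j^2\ge\frac{3L}{4k}. \tag{3.4}$$

Starting from $\mathbf q_0=\mathbf b=e_0$, define the $k\times k$ matrix $\mathbf A$ by

$$\mathbf Ae_j=\sigma_j\sqrt{1-\theta_j^2}\,\mathbf q_j+\theta_je_{j+1},\qquad \mathbf q_{j+1}=\theta_j\mathbf q_j-\sigma_j\sqrt{1-\theta_j^2}\,e_{j+1}.$$

By induction, $\mathbf Ae_0,\dots,\mathbf Ae_{j-1},\mathbf q_j$ form an orthonormal basis of $\mathrm{span}(e_0,\dots,e_j)$, and $\mathbf q_j^*\mathbf b=\rho_j$. Hence $\mathbf A$ is orthogonal, $\mathbf v_j=e_j$, and the GMRES residual norms are those in (3.3). Moreover,

$$\mathbf x=\mathbf A^*\mathbf b=\sum_{j<k}\sigma_j\rho_j\sqrt{1-\theta_j^2}\,e_j .$$

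By (3.2), some choice of signs gives $\Lambda\ge\sum_j\eta_j\rho_j(1-\theta_j^2)^{1/2}$. Now apply (3.4). ∎

The last sum in the proof is exactly the value of $\Lambda$ for the Arnoldi basis with the same tolerances. On this family, no scheme improves on Arnoldi for all choices of signs, even by a constant factor.

## 4. A branched recurrence for Hermitian matrices

In Section 3 the sign of $y_j$ was unknown when $c_j$ had to be chosen. For a Hermitian matrix, the three-term recurrence determines $y_0,\dots,y_j$ at that moment up to one common unknown scalar. We use this to group Lanczos vectors whose coefficients are nearly in a known proportion, whatever that scalar turns out to be.

### 4.1. Reduction to vectors in the plane

Let $\underline T_k$ be a real $(k+1)\times k$ tridiagonal matrix with diagonal $\alpha_j$ and with sub- and superdiagonal $\beta_j$. We assume that

$$\beta_0,\dots,\beta_{k-2}>0,\qquad \beta_{k-1}\ge0,\qquad\sigma_{\min}(\underline T_k)\ge1/\nu .$$

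The $\rho_j$ and the phases now refer to $\underline T_k$. In this subsection the indices $i,j$ run up to $k$ if $\beta_{k-1}>0$, and up to $k-1$ otherwise.

With $\beta_{-1}=0$, $\gamma_0=1$ and $\zeta_0=0$, define two sequences by

$$\beta_{j-1}\gamma_{j-1}+\alpha_j\gamma_j+\beta_j\gamma_{j+1}=0,\qquad \beta_{j-1}\zeta_{j-1}+\alpha_j\zeta_j+\beta_j\zeta_{j+1}=\delta_{j0}. \tag{4.1}$$

Both $\gamma_j$ and $\zeta_j$ are determined by $\underline T_j$. The vector $(\gamma_0,\dots,\gamma_j)$ spans the orthogonal complement of the range of $\underline T_j$. This gives the first of the following identities, and the second follows from (4.1) by induction:

$$\rho_j^{-2}=\sum_{l\le j}\gamma_l^2,\qquad\beta_j(\gamma_j\zeta_{j+1}-\gamma_{j+1}\zeta_j)=1. \tag{4.2}$$

The square part of $\underline T_k$ may be singular. As a substitute for its inverse we use Krein's extension theorem [13] (see also [3]). It states that a linear map $S$ from a subspace of $\mathbb C^n$ into $\mathbb C^n$, with $(Su)^*w=u^*(Sw)$ for all $u,w$ in that subspace, has a Hermitian extension to $\mathbb C^n$ of the same norm.

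**LEMMA 4.1.** *There is a real symmetric matrix $S$ of order $k+1$ with $\|S\|\le\nu$ and $S\underline T_ky=y$ for all $y\in\mathbb C^k$. With $\psi\equiv Se_0$ and $t\equiv\psi_0$, we have*

$$\psi_j=\zeta_j+t\gamma_j,\qquad\|\psi_{\ge j}\|\le\nu\rho_j,\qquad|S_{ij}|\le\nu\rho_i/\rho_j . \tag{4.3}$$

*Proof.* The map $\underline T_ky\mapsto y$ on the range of $\underline T_k$ has norm at most $\nu$. It satisfies Krein's condition because the square part of $\underline T_k$ is symmetric. Let $S$ be the entrywise real part of the extension.

From $\underline T_k^*\psi=(S\underline T_k)^*e_0=e_0$ we see that $\psi$ satisfies the second recurrence in (4.1). This proves the first relation. The second follows from $\psi-y^{(j)}=S(e_0-\underline T_jy^{(j)})$.

The third relation is clear for $i<j$, since $\rho_i\ge\rho_j$. The vector $e_j-\gamma_je_0$ is orthogonal to $(\gamma_0,\dots,\gamma_j)$, so it lies in the range of $\underline T_j$. Hence $Se_j-\gamma_j\psi$ vanishes in the positions $i\ge j$. For these positions, $|S_{ij}|=|\gamma_j\psi_i|\le\nu\rho_i/\rho_j$. ∎

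Consider a phase $I$ with first index $s$. Let $s'\le s$ be the largest index with $\sum_{l=s'}^s\gamma_l^2\ge\frac12\rho_s^{-2}$. We define an estimate $\tau$ of the unknown $t$, and vectors $a_j\in\mathbb R^2$, by

$$\tau\equiv-\frac{\sum_{l=s'}^s\gamma_l\zeta_l}{\sum_{l=s'}^s\gamma_l^2},\qquad a_j\equiv\Big(\frac{\rho_s\gamma_j}3,\ \frac{\zeta_j+\tau\gamma_j}{7\nu\rho_s}\Big)\quad(j\in I). \tag{4.4}$$

The vector $a_j$ can be computed from $\underline T_j$ and $\nu$. It is nonzero, by (4.2) and $\gamma_0=1$.

**LEMMA 4.2.** *We have $\sum_{j\in I}\|a_j\|^2\le1$. There is a $\xi\in\mathbb R^2$ with $\|\xi\|\le10\nu\rho_s$ such that $\psi_j=a_j^*\xi$ for all $j\in I$. If $j$ and $j+1$ belong to $I$, then*

$$\|a_j\|\|a_{j+1}\|\ge\frac1{21\nu\beta_j}. \tag{4.5}$$

*Proof.* The maximality of $s'$ gives $\rho_{s'}\le\sqrt2\rho_s$. By (4.3) and Cauchy–Schwarz,

$$|t-\tau|=\frac{|\sum_{l=s'}^s\gamma_l\psi_l|}{\sum_{l=s'}^s\gamma_l^2}\le\nu\rho_{s'}\cdot\sqrt2\rho_s\le2\nu\rho_s^2 .$$

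Restricted to $I$, the vector $\gamma$ has norm at most $2/\rho_s$. Hence $\zeta+\tau\gamma=\psi-(t-\tau)\gamma$ has norm at most $5\nu\rho_s$ there, and

$$\sum_{j\in I}\|a_j\|^2\le\tfrac49+\tfrac{25}{49}<1.$$

The vector $\xi=(3(t-\tau)/\rho_s,\ 7\nu\rho_s)$ has the stated properties. Finally, (4.2) gives $\det[a_j,a_{j+1}]=1/(21\nu\beta_j)$. ∎

### 4.2. Construction of the basis

Write $\omega_j=\|a_j\|$, and regard $u_j=a_j/\omega_j$ as a point on the unit circle. Each index $j$ receives a vector $c_j$, a *level* $\ell_j$, and an *arc*. The arc is the closed arc with center $u_j$ and length $\|c_j\|$. An index is *active* until it becomes the *child* of a later index. Each phase is treated separately and starts without active indices.

In step $j$ we proceed as follows.

1. Put $c=\omega_je_j$ and $\ell=0$.
2. Find all active indices of level $\ell$ whose arcs meet the closed arc with center $u_j$ and length $\|c\|$. If there are none, go to 4.
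3. Make these indices children of $j$, add their vectors $c_i$ to $c$, increase $\ell$ by one, and return to 2.
4. Put $c_j=c$ and $\ell_j=\ell$, and make $j$ active.

Merging objects of equal level is the binary counter technique from data structures [1]. The arcs restrict it to indices with nearby $u_j$. The result is the *branched recurrence*

$$\mathbf c_j=\omega_j\mathbf v_j+\sum_{i\text{ child of }j}\mathbf c_i . \tag{4.6}$$

**LEMMA 4.3.** *Apply the construction to nonzero vectors $a_j\in\mathbb R^2$, $j\in I$, with $\sum\|a_j\|^2\le1$. Then the following hold.*

*(i) $\sum_{j\in I}\ell_j<|I|$, and $\ell_j\le\log_2|I|$ for each $j$.*

*(ii) $\|c_j\|\le1$, and the children $i$ of $j$ that have any one given level satisfy $\sum\|c_i\|\le\sqrt3$.*

*(iii) If $\xi\in\mathbb R^2$ and $\sum_{j\in I}(a_j^*\xi)e_j=\sum_{j\in I}z_jc_j$, then for each level $\ell$,*

$$\sum_{j\in I,\ \ell_j=\ell}\|c_j\||z_j|\le8\|\xi\| .$$

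*Proof.* After each step, the supports of the vectors of the active indices partition the indices treated so far. On its support, such a vector has the entries $\omega_l$. In particular, $\|c\|\le1$ throughout. By rule 2, the arcs of active indices of equal level are disjoint.

Call an execution of rule 3 a *pass*. Each pass creates at least one child, and no index becomes a child twice. This gives the first part of (i). By induction, a vector of level $\ell$ has at least $2^\ell$ nonzero entries, which gives the second part.

Consider a pass in step $j$. Let $h$ be the norm of $c$ before the pass, and let $h_i=\|c_i\|$ for the new children. The arc of a new child either lies inside the current arc or contains one of its two endpoints. Since these arcs are disjoint,

$$\sum h_i\le h+h'+h'',$$

where $h'$ and $h''$ are the lengths of two different children's arcs, or zero. As $h^2+h'^2+h''^2\le1$, and all children of $j$ of one level arise in the same pass, this proves (ii). Furthermore, $\|u_i-u_j\|\le(h+h_i)/2$, so

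$$\sum h_i\|u_i-u_j\|\le\tfrac12\Big(\sum h_i^2+h^2+h(h'+h'')\Big)\le h^2+\sum h_i^2 . \tag{4.7}$$

The right-hand side is $\|c\|^2$ after the pass.

After a pass from level $\ell$ to level $\ell+1$, the support of $c$ takes part only in passes at higher levels. Hence the vectors produced by different passes from level $\ell$ have disjoint supports. The right-hand sides of (4.7) for these passes therefore sum to at most one.

Now substitute $\omega_je_j=c_j-\sum_{i\text{ child of }j}c_i$ in $\sum_j(u_j^*\xi)\omega_je_j$. This shows that $z_i=(u_i-u_j)^*\xi$ if $i$ is a child of $j$, and $z_i=u_i^*\xi$ if $i$ is still active. By (4.7), the children of level $\ell$ contribute at most $\|\xi\|$ to the sum in (iii). The active indices of level $\ell$ have disjoint arcs and contribute at most $2\pi\|\xi\|$. ∎

### 4.3. The residual gap

Apply the construction to the indices $j<k$, and let $z$ be the coordinate vector of $(\psi_0,\dots,\psi_{k-1})$ in the basis $c_0,\dots,c_{k-1}$. Lemmas 4.2 and 4.3, together with $\rho_j>\rho_s/2$, give for every phase $I$ and every level $\ell$

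$$\sum_{j\in I,\ j<k,\ \ell_j=\ell}\frac{\|c_j\||z_j|}{\rho_j}\le160\,\nu . \tag{4.8}$$

**THEOREM 4.4.** *For every Hermitian system in $\mathcal P(k,L,\nu)$, the branched recurrence with $\eta_j=2^{-\ell_j}\varepsilon/\rho_j$ satisfies*

$$\Lambda\le320\,\varepsilon\nu L\qquad\text{and}\qquad\bar\varepsilon\ge\varepsilon/2 .$$

*With $\eta_j=\varepsilon/\rho_j$ it satisfies $\Lambda\le160\,\varepsilon\nu L(1+\log_2k)$.*

*Proof.* In the exact run, $\underline H_m$ is a matrix $\underline T_m$ as in Section 4.1. Since $\underline T_my=e_0$, we have $\psi=S\underline T_my=y$. Sum (4.8) over the phases and the levels, and use Lemma 4.3(i). ∎

### 4.4. Discussion

The scheme does not need to know $k$ or $L$. Every index is a child at most once, so the extra work is a bounded number of vector operations per step on average. The vectors of the active indices and their products must be stored.

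Up to the choice of weights, the two classical bases are extreme cases of (4.6). In the Lanczos basis no index has a child. For the CG directions, which are multiples of $\sum_{l\le j}\gamma_l\mathbf v_l$, every index is a child of the next one. The latter choice admits no bound on indefinite systems, in agreement with [4, Section 6.2]. For example, if

$$\mathbf A=\begin{bmatrix}\theta&1\\1&0\end{bmatrix},\qquad\mathbf b=e_0,$$

then the first CG step has length $1/|\theta|$. Thus $\Lambda\ge\eta_0/|\theta|$, while $\eta_0$ is chosen before $\theta$ is seen. Theorem 4.4 makes no assumption on near breakdowns.

## 5. Lower bounds for Hermitian matrices

We prescribe a symmetric system through its CG steps. Take $\mu_0=1$, positive numbers $\mu_1,\dots,\mu_{m-1}$, and nonzero real numbers $d_0,\dots,d_{m-1}$. In $\mathbb R^m$ put

$$\mathbf p_j=\sum_{l\le j}\mu_le_l,\qquad\mathbf q_j=\frac{e_j}{\mu_j}-\frac{e_{j+1}}{\mu_{j+1}},\qquad\mathbf A=\sum_{j<m}\frac{\mathbf q_j\mathbf q_j^*}{d_j},\qquad\mathbf b=e_0, \tag{5.1}$$

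where the second term of $\mathbf q_{m-1}$ is omitted. Let $D_j=\sum_{l\ge j}d_l$.

**LEMMA 5.1.** *The exact run for (5.1) takes $m$ steps, and*

$$\mathbf v_j=\pm e_j,\qquad\rho_j=\frac1{\|\mathbf p_j\|},\qquad\mathbf x=\sum_{j<m}d_j\mathbf p_j,\qquad(\mathbf A^{-1})_{ij}=\mu_i\mu_jD_{\max(i,j)} .$$

*For $j<m$, the matrices $\mathbf V_{j+1}$ and $\underline H_j$ depend only on $\mu_0,\dots,\mu_j$ and $d_0,\dots,d_{j-1}$. If $|D_j|\le B\rho_j^2$ for all $j<m$, then $\|\mathbf A^{-1}\|\le4B$.*

*Proof.* The matrix $\mathbf A$ is unreduced tridiagonal, and its first $j$ columns depend only on the listed numbers. Since $\mathbf p_i^*\mathbf q_j=\delta_{ij}$, we have $\mathbf A^{-1}=\sum d_j\mathbf p_j\mathbf p_j^*$, and $\mathbf p_j$ is orthogonal to those $j$ columns. This proves everything except the norm bound.

Let $M_j=\rho_j^{-2}=\sum_{l\le j}\mu_l^2$ and $w_j=\mu_jM_j^{-1/2}$. Comparing sums with integrals, we find

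$$\sum_j|(\mathbf A^{-1})_{ij}|w_j\le B\mu_i\Big(\frac1{M_i}\sum_{j\le i}\frac{\mu_j^2}{M_j^{1/2}}+\sum_{j>i}\frac{\mu_j^2}{M_j^{3/2}}\Big)\le4Bw_i .$$

Hence the symmetric matrix $\mathbf A^{-1}$ has spectral radius at most $4B$. ∎

As a first application, take $m=k$, the $\rho_j$ from (3.3), and

$$\mu_j^2=\rho_j^{-2}-\rho_{j-1}^{-2}\quad(j\ge1),\qquad d_j=\rho_j^2-\rho_{j+1}^2 . \tag{5.2}$$

Then $D_j=\rho_j^2$, so this is a positive definite system in $\mathcal P(k,L,4)$. Its CG directions are the $\mathbf p_j$. By (3.4) we have $\mu_j^2\rho_j^2\ge3L/(4k)$, and for any tolerances

$$\Lambda_{\rm Lanczos}=\sum_j\eta_j\mu_j\rho_j^2\ge\tfrac12\sqrt3\,\bar\varepsilon\sqrt{kL},\qquad\Lambda_{\rm CG}=\sum_j\frac{\eta_jd_j}{\rho_j}\ge\tfrac34\bar\varepsilon L .$$

So no relaxation strategy gives the three-term recurrence the bound of Theorem 4.4.

### 5.1. Arbitrary tolerances

By Theorem 4.4, one can guarantee $\Lambda\le\delta\nu$ with $\bar\varepsilon\ge\delta/(640L)$. This is optimal up to a constant, also for long runs.

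**THEOREM 5.2.** *Suppose that a scheme satisfies $\Lambda\le\delta\nu$ for all real symmetric systems in $\mathcal P(k,L,\nu)$. Then one of these systems has $m\ge k/16$ and $\bar\varepsilon\le100\,\delta/L$.*

*Proof.* Let $\nu=25$ and $N=\lfloor\sqrt{k/L}\rfloor$, so that $k/4\le LN^2\le k$. We build a random system (5.1) in stages $q=0,\dots,L-1$. In stage $q$ we take

$$d_j=\sigma_j4^{-q}/N,$$

with $\mu_j=2^q$ for the first index of the stage and $\mu_j=2^q/N$ for the others. The stage ends as soon as its signs sum to $\pm N$ or it contains $N^2$ indices.

In stage $q$ we have $4^q\le\rho_j^{-2}<\frac83\,4^q$. Moreover,

$$|D_j|\le2\cdot4^{-q}+\sum_{q'>q}4^{-q'}\le\tfrac73\,4^{-q}\le\tfrac{56}9\rho_j^2 .$$

By Lemma 5.1, every realization belongs to $\mathcal P(k,L,25)$, and Lemma 3.1 applies with $\mathbf s_j=|d_j|\mathbf p_j$. Since $|\mathbf v_j^*\mathbf s_j|=\mu_j|d_j|\ge\rho_j/N^2$, it gives

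$$\mathbb E(m\bar\varepsilon)\le\mathbb E\sum_{j<m}\eta_j\rho_j\le N^2\,\mathbb E\Lambda\le25\,\delta N^2. \tag{5.3}$$

Let a stage have $n_q$ indices and sign sum $\Sigma_q$. Optional stopping gives $\mathbb E\Sigma_q^2=\mathbb En_q$, and the stopping rule gives $\Sigma_q^2+n_q\ge N^2$. Hence $\mathbb Em\ge LN^2/2$. The realizations with $m\ge LN^2/4$ therefore contribute at least $LN^2/4$ to $\mathbb Em$. If all of them had $\bar\varepsilon>100\delta/L$, then (5.3) would fail. ∎

### 5.2. Prescribed tolerances

The first bound in Theorem 4.4 asks for some products to be more accurate than $\varepsilon/\rho_j$. Without this freedom, no basis makes the gap independent of $k$.

**THEOREM 5.3.** *Let $k\ge3$ and $J=\lfloor\log_2(k-1)\rfloor$. For every scheme that always chooses $\eta_j\ge\varepsilon$, there is a real symmetric system in $\mathcal P(k,1,\nu)$ with*

$$\Lambda\ge\varepsilon\nu\sqrt J/324.$$

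*Proof.* Let $\nu=36$ and $N=2^J$. Take $\mu_j=N^{-1/2}$ for $1\le j\le N$ and $d_j=\sigma_jN^{-1/2}$ for $0\le j\le N$. Let $m-1$ be the first index $j$ with $|d_0+\dots+d_j|\ge8$, or $N$ if there is none. Then $|D_j|\le18$ and $\sum\mu_j^2\le2$. Hence $\|\mathbf A^{-1}\|_F\le36$ and $\rho_{m-1}>1/2$. Kolmogorov's maximal inequality gives $\mathbb P(m\le N)\le1/32$. Lemma 3.1 applies with $\mathbf s_j=|d_j|\mathbf p_j$.

For a dyadic interval $I\subset\{1,\dots,N\}$ with $|I|\ge2$, let $h_I$ be the Haar vector. It equals $|I|^{-1/2}$ on the left half of $I$, equals $-|I|^{-1/2}$ on the right half, and vanishes elsewhere. For all sign sequences define

$$X_I=\sum_{j\in I}d_j\,h_I^*\mathbf p_j,\qquad\text{so that}\qquad\mathbb EX_I^2=\frac1{N^2|I|}\sum_{l=1}^{|I|}\min(l,|I|-l)^2=\frac{|I|^2+2}{12N^2}.$$

A weighted sum of independent signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$, and hence $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$ by Hölder's inequality. Let $i$ be the last element of $I$. By Cauchy–Schwarz,

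$$\mathbb E\big(|X_I|\,1_{m>i}\big)\ge\big(3^{-1/2}-32^{-1/2}\big)(\mathbb EX_I^2)^{1/2}\ge\frac{|I|}{9N}.$$

The vectors $\mathbf p_j$ and $\mathbf c_j$ with $j<\min I$ vanish on $I$. So if $m>i$, then

$$X_I=h_I^*\sum_{j\le i}d_j\mathbf p_j=\sum_{j\in I}z_j^{(i)}\,h_I^*\mathbf c_j.$$

Applying (3.1) with $Y=|h_I^*\mathbf c_j|$, we obtain

$$\mathbb E\sum_{j\in I}|z_j|\,|h_I^*\mathbf c_j|\ge\frac{|I|}{9N}.$$

Summed over all $I$, the right-hand sides give $J/9$. Each $j\ge1$ lies in $J$ intervals, and the $h_I$ are orthonormal, so $\sum_{I\ni j}|h_I^*\mathbf c_j|\le\sqrt J\|c_j\|$. Therefore $\mathbb E\Lambda\ge\varepsilon\sqrt J/9$. ∎

## 6. Positive definite matrices

For positive definite matrices the $d_j$ in (5.1) are positive, and the argument of Section 5 is not available. Here even the CG directions can be improved upon.

Let $\mathbf x_j$ be the CG iterate in the exact run. Its residual $\mathbf v_j/\gamma_j$ is orthogonal to $\mathbf x_j$, which gives

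$$y_j=\mathbf v_j^*\mathbf x=\gamma_jD_j,\qquad D_j\equiv(\mathbf x-\mathbf x_j)^*\mathbf A(\mathbf x-\mathbf x_j).$$

The $D_j$ are nonincreasing, and comparison with the minimal residual iterate shows that $D_j\le\nu\rho_j^2$.

Because of this monotonicity we can use a fixed pattern, namely Fenwick's tree [7]. In a phase with first index $s$, let $2^{\ell_j}$ be the largest power of two that divides $j-s+1$, and take

$$c_j=\sum_{l=j-2^{\ell_j}+1}^{j}\gamma_le_l,\qquad\eta_j=\frac{2^{-\ell_j}\,\varepsilon}{\rho_j^2\,\|c_j\|}. \tag{6.1}$$

**THEOREM 6.1.** *On the Hermitian positive definite systems in $\mathcal P(k,L,\nu)$, the scheme (6.1) satisfies*

$$\Lambda\le8\varepsilon\nu L,\qquad\bar\varepsilon\ge\frac\varepsilon8\sqrt{m/L},\qquad\text{and hence}\qquad\Lambda\le64\,\bar\varepsilon\nu L\sqrt{L/m}.$$

*Conversely, if a scheme satisfies $\Lambda\le\delta\nu$ on all these systems, then one of them has $m=k$ and $\bar\varepsilon\le5\delta\sqrt{k/L}$.*

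*Proof.* We have $\gamma_je_j=c_j-\sum_{\ell<\ell_j}c_{j-2^\ell}$. Therefore $z_j=D_j-D_{j+2^{\ell_j}}$ if $j+2^{\ell_j}$ lies in the phase of $j$, and $z_j=D_j$ otherwise. Within a phase, the indices of level $\ell$ are $2^{\ell+1}$ apart, so their coefficients $z_j\ge0$ sum to at most $D_s\le\nu\rho_s^2$. They contribute at most $4\cdot2^{-\ell}\varepsilon\nu$ to $\Lambda$. This proves the first bound.

The vectors $c_j$ of one level have disjoint supports. By (4.2), $\sum_{j<m}2^{-\ell_j}\rho_j^2\|c_j\|^2\le8L$, so the geometric mean of these terms is at most $8L/m$. Also $\sum\ell_j<m$. The second bound now follows from

$$\eta_j\rho_j=\varepsilon\,2^{-3\ell_j/2}\big(2^{-\ell_j}\rho_j^2\|c_j\|^2\big)^{-1/2}.$$

For the converse, let $\nu=4$ and run the scheme on (5.2). Fix $j<k$, and consider the system (5.1) of order $j+1$ with the same $\mu_0,\dots,\mu_j$ and $d_0,\dots,d_{j-1}$, but with $d_j=\rho_j^2$. By Lemma 5.1 it lies in the class, and the scheme chooses the same $\eta_j$ for it. The last component of its solution is $\mu_j\rho_j^2$, so the last term of its $\Lambda$ is at least $\eta_j\mu_j\rho_j^2$. Hence

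$$\eta_j\rho_j\le\frac{4\delta}{\mu_j\rho_j}\le5\delta\sqrt{k/L}\qquad\text{for every }j<k. \qquad ∎$$

## 7. The behavior of the inexact branched recurrence

A small $\Lambda$ is of no use if the factor $C_k^{-1}$ in (2.1) magnifies the errors so much that the computed residuals fail to converge. We show that a cap on the tolerances prevents this for the scheme of Section 4.

With inexact products, $\underline H_j=(h_{il})$ is no longer tridiagonal. We let $\underline T_j$ have the entries $\alpha_i=\operatorname{Re}h_{ii}$ and $\beta_i=h_{i+1,i}$, and we compute $\rho_j$, the phases, $c_j$ and $\ell_j$ from $\underline T_j$. The norms of the computed GMRES residuals, which belong to $\underline H_j$, are denoted by $\hat\rho_j$.

**THEOREM 7.1.** *Let $\mathbf A$ be Hermitian with $\|\mathbf A\|\le1$ and $\|\mathbf A^{-1}\|\le\nu/2$. Let $0<\varepsilon\le1/2$, $L=\lceil\log_2(1/\varepsilon)\rceil$ and $K=23\nu L$. Run the process (2.1) with the branched recurrence and the tolerances*

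$$\eta_j=2^{-\ell_j}\tilde\eta_j,\qquad\tilde\eta_j\equiv\min\{\varepsilon/\rho_j,\ K^{-5}\},$$

*and stop at the first $k$ with $\rho_k\le\varepsilon$. Then, for all admissible errors, $k\le K$ and $\hat\rho_k\le2\varepsilon$. Moreover, the iterate $\mathbf x_k=\mathbf V_k\underline H_k^\dagger e_0$ satisfies*

$$\|\mathbf b-\mathbf A\mathbf x_k\|\le325\,\varepsilon\nu L .$$

*Proof.* Note that $\nu\ge2$ and $K\ge46$.

*The size of the perturbations.* We show by induction that every step $j$ that is carried out satisfies

$$j+1\le K,\qquad\|\mathbf f_j\|\le4K\tilde\eta_j . \tag{7.1}$$

This is clear for $j=0$. Assume it for the steps before $j$, so that $\|\mathbf F_j\|_F\le\delta\equiv4K^{-7/2}$. The matrix $\Delta_j\equiv\underline H_j-\underline T_j$ is upper triangular, with a zero last row. If $H_j$ is the square part of $\underline H_j$, then

$$\|\Delta_j\|_F\le\|H_j-H_j^*\|_F=\|\mathbf V_j^*\mathbf F_j-\mathbf F_j^*\mathbf V_j\|_F\le2\delta .$$

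By (2.1), $\sigma_{\min}(\underline H_j)\ge2/\nu-\delta$, and $\beta_i\le1+\delta\le22/21$ for $i<j$. Since $3\delta\le1/\nu$, we conclude that

$$\sigma_{\min}(\underline H_j),\ \sigma_{\min}(\underline T_j)\ge\frac1\nu,\qquad\sum_i\|\Delta_je_i\|,\ \sum_i\|e_i^*\Delta_j\|\le\frac8{K^3}. \tag{7.2}$$

Suppose that step $j$ is carried out. Then $\rho_j>\varepsilon\ge2^{-L}$, so $\beta_{j-1}>0$, and Lemma 4.2 applies to the indices $0,\dots,j$. By (4.5), consecutive indices in a phase satisfy $\omega_i\omega_{i+1}\ge1/(22\nu)$. These products sum to at most one in each phase, so a phase has at most $22\nu+1\le23\nu$ indices. (Such a use of the Wronskian is familiar from subordinacy theory [12].) Hence $j+1\le K$.

If $j$ has no children, then $\|\mathbf f_j\|\le\tilde\eta_j$. Otherwise $\ell_j\ge1$ and $j-1$ lies in the same phase, so $\omega_j\ge1/(22\nu)$. The $\tilde\eta_i$ are nondecreasing, and (4.6) and Lemma 4.3(ii) give

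$$\|\mathbf f_j\|=\frac1{\omega_j}\Big\|\mathbf g_j-\sum_{i\text{ child of }j}\mathbf g_i\Big\|\le22\nu\Big(\frac12+2\sqrt3\Big)\tilde\eta_j\le4K\tilde\eta_j .$$

This proves (7.1). Thus $k\le K$ and $\|\mathbf F_k\|\le\delta$, and (7.2) holds for all $j\le k$.

*The computed residuals.* Let $1\le j\le k$ with $\beta_{j-1}>0$. Let $\hat\gamma$ satisfy $\hat\gamma^*\underline H_j=0$ and $\hat\gamma_0=1$. Its first $i+1$ components have norm $1/\hat\rho_i$. For $w=\underline T_j^\dagger e_0$ we have

$$1=\hat\gamma^*(e_0-\underline T_jw)-\hat\gamma^*\Delta_jw .$$

Here $|w_i|\le\nu\rho_i$ by (2.3). Since $\Delta_j$ is upper triangular and $8\nu/K^3\le1/4$, it follows from (7.2) that

$$1\le\frac{\rho_j}{\hat\rho_j}+\frac14\max_{i<j}\frac{\rho_i}{\hat\rho_i}.$$

The same argument applies with $\underline H_j$ and $\underline T_j$ interchanged. By induction, $\rho_j/2\le\hat\rho_j\le2\rho_j$. This remains true for $j=k$ if $\beta_{k-1}=0$, because both numbers then vanish. In particular, $\hat\rho_k\le2\varepsilon$.

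*The residual gap.* Let $y=\underline H_k^\dagger e_0$ and $r=e_0-\underline H_ky$. Take $S$ and $\psi$ from Lemma 4.1. Multiplying $\underline T_ky=e_0-r-\Delta_ky$ by $S$ gives

$$y=\psi-Sr-S\Delta_ky .$$

We apply $\mathbf F_k$ to the first $k$ components of each term. By (2.2) and (4.8), the first term contributes at most $320\varepsilon\nu L$. The second contributes at most $\delta\nu\hat\rho_k\le\varepsilon$.

For the third term, (2.3) and triangularity give $|(\Delta_ky)_l|\le2\nu\rho_l\|e_l^*\Delta_k\|$. By (4.3) and (7.2), it follows that $|(S\Delta_ky)_i|\le16\nu^2K^{-3}\rho_i$ for $i<k$. Since $\|\mathbf f_i\|\le4K\varepsilon/\rho_i$, this term contributes at most $64\nu^2\varepsilon/K\le3\nu\varepsilon$. Altogether,

$$\|\mathbf b-\mathbf A\mathbf x_k\|\le\hat\rho_k+\|\mathbf F_ky\|\le3\varepsilon+3\nu\varepsilon+320\,\varepsilon\nu L\le325\,\varepsilon\nu L. \qquad ∎$$

### 7.1. Discussion

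When an indefinite system needs of the order of $\nu L$ steps, (1.1) is of order $\varepsilon\nu^2L$. Theorem 7.1 removes one factor $\nu$, and it needs no assumption on the computed Hessenberg matrix or on the convergence of the computed residuals.

The cap takes effect once $\rho_j<\varepsilon K^5$, so the theorem is of interest when $\varepsilon$ is small compared with $K^{-5}$. We have not optimized this exponent or the constants, and we make no claim about practical performance. Nor does the theorem state that the inexact process follows the convergence curve of the exact one.

## 8. Conclusions and outlook

We have studied how much the construction of the Krylov subspace can reduce the residual gap, to first order and with one product per dimension. For general matrices the Arnoldi basis is optimal up to a constant. For Hermitian matrices with a known bound on $\|\mathbf A^{-1}\|$, neither of the two classical bases is optimal. A branched recurrence removes the dependence on both the number of steps and near breakdowns, at an average cost of less than one bit per product, and its bound has the best possible order. For positive definite matrices the gap can even decrease like $k^{-1/2}$ at fixed $\bar\varepsilon$ and $L$, and this exponent is sharp.

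Two of our estimates are not sharp. With the tolerances $\varepsilon/\rho_j$ prescribed and $L$ fixed, the best growth in $k$ for Hermitian matrices lies between $\sqrt{\log k}$ and $\log k$. In the positive definite case our upper and lower bounds differ by a factor of order $L$. It also remains open whether the order in Theorem 4.4 can be attained with a bounded number of stored vectors.
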